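# Adaptive Directional Metropolis-within-Gibbs Finds a Needle in Nearly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the running time of the random-scan sampler that moves along the eigenvectors of its own empirical covariance matrix. The matrix is updated at every step from the whole history. Each move is either an exact conditional draw or a Metropolis step whose variance carries a log-Cauchy random factor. We assume that, after an unknown linear map, the target density is within a factor $\beta$ of a strongly log-concave density with condition number at most $\beta$. We also assume that the sampler starts from a small random cloud of points in the bulk. Then its ergodic averages of bounded functions are $\varepsilon$-accurate after $\mathrm{poly}(d,\beta,1/\varepsilon,\log\log\kappa)\cdot\log\kappa$ steps, where $\sqrt\kappa$ is the length of the target in units of the initial cloud. On Gaussian needles, this dependence on $\kappa$ is optimal up to powers of $\log\log\kappa$ among Metropolis and line samplers that learn only from their own path. The adaptive Metropolis algorithm needs at least $(\log\kappa)^{3/2-o(1)}$ steps there. Samplers that draw their direction from a Gaussian with the empirical covariance need at least $(\log\kappa)^{9/7-o(1)}$ steps, even with exact draws on the line.

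## 1 Introduction

An adaptive Markov Chain Monte Carlo algorithm has to learn the shape of its target from a chain that mixes badly until the shape is learned. The adaptive Metropolis (AM) algorithm of Haario et al. (2001) uses the empirical covariance of the path as the covariance of a full dimensional proposal. Bai (2009) proposed instead to update along one eigenvector of that matrix at a time. His experiments suggested that this *adaptive directional Metropolis-within-Gibbs* (ADMG) algorithm explores a long thin target much sooner than AM. Related samplers appear in Tibbits et al. (2014) and Hird and Livingstone (2026). We ask whether moving along the eigenvectors improves the order of the running time.

Most of the theory of adaptive algorithms concerns the limit of infinitely many steps; see Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Saksman and Vihola (2010) and Laitinen and Vihola (2024). Quantitative bounds are available when adaptation becomes increasingly rare (Hofstadler and Rudolf, 2026), and when a preconditioner is learned in a separate phase (Hird et al., 2026). A logarithmic dependence on the conditioning can be obtained by staged algorithms that pass through a sequence of auxiliary targets (Lovász and Vempala, 2006; Hofgard and Lindsey, 2026). For fixed directions, spectral gaps are given by Ascolani et al. (2024), Secchi and Zanella (2025) and Kook and Vempala (2026). The closest work on the initial transient is Vihola (2011), who showed that on a flat target the expected AM covariance grows like $e^{c\sqrt n}$. We know of no earlier result that separates directional from full dimensional adaptation.

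Section 2 fixes notation. In Section 3 we consider a Gaussian needle with condition number $\kappa$. There AM needs at least $(\log\kappa)^{3/2-o(1)}$ steps, and so does ADMG with the step sizes of Bai (2009). Better step sizes do not suffice either. If the direction is drawn from a Gaussian with the empirical covariance, even exact line sampling needs at least $(\log\kappa)^{9/7-o(1)}$ steps.

In Section 4 we show that eigenvectors together with flexible step sizes remove the obstruction. For targets that some linear map makes well conditioned, and from a small random cloud in the bulk, the resulting sampler needs $(\log\kappa)^{1+o(1)}$ steps, with polynomial dependence on the dimension (Theorem 1). It uses no stages, restarts or regularization, and it never discards a sample. The exponent $1$ is optimal among Metropolis and line samplers that learn only from their own path (Theorem 2). The main new tool is a deterministic inequality which says that, on average over length scales, old samples have little influence on the leading eigenvectors.

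In Section 5 we check the conditions for the posterior of a cohort study. The proofs are in Sections A to C.

## 2 Background

Let $d\ge2$, and let $\pi$ be a distribution on $\mathbb R^d$ with density proportional to $t$. Given $X_0,\dots,X_n$ with mean $\bar X_n$, put

$$S_n=\sum_{k=0}^n(X_k-\bar X_n)(X_k-\bar X_n)^\top,\qquad \Sigma_n=S_n/n .$$

Then

$$S_n=S_{n-1}+y_ny_n^\top,\qquad y_n:=\sqrt{\tfrac{n+1}{n}}\,(X_n-\bar X_n).\tag{2.1}$$

A *Metropolis update* from $x$ accepts a proposal $x'$ with probability $1\wedge t(x')/t(x)$. A *Gibbs update* in the direction $u$ draws the next point from the density proportional to $t$ on the line $x+\mathbb Ru$.

AM, in the form of Roberts and Rosenthal (2009), proposes increments from a mixture of $N(0,2.38^2\Sigma_n/d)$ and $N(0,0.1^2I/d)$. The ADMG algorithm of Bai (2009) proposes an increment along the $i$th eigenvector of $\Sigma_n$. We take this increment to be Gaussian. Its variance is $0.01+\theta^{(n)}d_i^{(n)}$, where $d_i^{(n)}$ is the eigenvalue and $\theta^{(n)}\le e^{1.4d}$ is computed from recent acceptance rates.

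Every sampler in this paper starts from a *pilot cloud*:

$$X_0,\dots,X_{n_0}\ \text{ independent } N(x_0,\rho^2I),\qquad n_0=d+2.\tag{2.2}$$

In particular, $S_n$ is almost surely positive definite for all $n\ge n_0$.

We use two known results. In both, $U$ is twice continuously differentiable, $mI\preceq\nabla^2U\preceq m'I$ with $m>0$, and $\mu\propto e^{-U}$.

**F1** (Ascolani et al., 2024). For $g\in L^2(\mu)$,
$$\operatorname{Var}_\mu g\le (m'/m)\sum_{i=1}^d E_\mu\operatorname{Var}_\mu(g\mid x_{-i}).$$

**F2** (Andrieu et al., 2024, Theorem 1). In dimension one, the Metropolis kernel for $\mu$ with $N(0,\sigma^2)$ increments has spectral gap at least $c\,m\sigma^2e^{-2m'\sigma^2}$, where $c>0$ is an absolute constant.

## 3 A Toy Example

Take the needle

$$\pi=N\big(0,\operatorname{diag}(\kappa,1,\dots,1)\big),\tag{3.1}$$

with $x_0=0$ and $\rho=1$. Write $\xi_n$ for the first coordinate of $X_n$. A sampler has not explored the needle until $|\xi_n|$ has been of order $\sqrt\kappa$.

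**Proposition 1.** *Fix $d$ and let $\kappa\to\infty$. In each of the following cases,*

$$\mathbb P\Big(\max_{n\le(\log\kappa)^p}|\xi_n|\ge\kappa^{1/4}\Big)\longrightarrow0 .$$

*(i) $0<p<3/2$, and the sampler is AM or the ADMG algorithm described in Section 2.*

*(ii) $0<p<9/7$, and each step draws a direction from $N(0,\Sigma_n)$. It then makes either a Gibbs update in that direction or a Metropolis update with an arbitrary proposal on that line.*

The proof is in Section B.

The slowdown comes from the age of the chain. While the explored length is growing quickly, only the latest few points contribute to the first diagonal entry of $S_n$. All $n$ points contribute to the other diagonal entries. In case (i), dividing by $n$ makes the proposals along the needle too short. In case (ii), the directions lean too far across the needle, so the available chords are too short.

The leading eigenvector behaves differently. It is essentially the slope of a regression of the short coordinates on the long one. The most distant points determine that slope, and they are the recent ones.

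## 4 The Algorithm and Its Running Time

### 4.1 ADMG with flexible steps

Start from (2.2). For $n\ge n_0$ proceed as follows.

Step 1. Compute orthonormal eigenvectors $u_1,\dots,u_d$ of $\Sigma_n$, with eigenvalues $d_1^{(n)},\dots,d_d^{(n)}$, by any measurable rule.

Step 2. Choose $i$ uniformly from $\{1,\dots,d\}$.

Step 3. Obtain $X_{n+1}$ by one of the following updates, the same one throughout the run.

- **(M)** Draw $\log\theta^{(n)}$ from the standard Cauchy distribution, and then $s\sim N(0,\theta^{(n)}d_i^{(n)})$. Make a Metropolis update with proposal $X_n+su_i$.
- **(G)** Make a Gibbs update in the direction $u_i$.

Step 4. Update $S_n$ by (2.1), increase $n$ by one and return to Step 1.

**Remark 1.** *Version (M) evaluates the density once per step, as AM does. Apart from its start, it differs from the random-scan algorithm of Bai (2009) in two ways: the multiplier $\theta^{(n)}$ is random, and the floor $0.01$ is absent. Randomizing a step size is an old device; see for example Neal (2011). By Proposition 1(ii), giving the same random multiplier to the proposal $N(0,\Sigma_n)$ does not produce the rate below.*

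### 4.2 Ergodicity in finite time

The conditions involve a positive definite matrix $\Sigma$ and numbers $\beta\ge1$ and $\kappa\ge16$. None of these is an input of the algorithm.

**A1:** There is a twice continuously differentiable $V$ such that, everywhere on $\mathbb R^d$,
$$\beta^{-1}e^{-V}\le t\le\beta e^{-V},\qquad \Sigma^{-1}\preceq\nabla^2V\preceq\beta\,\Sigma^{-1}.$$

**A2:** $V(x_0)-\min V\le\beta d$ and $\rho^2I\preceq\Sigma\preceq\kappa\rho^2I$.

**Remark 2.** *Every nondegenerate Gaussian satisfies A1 with $\beta=1$. In general, $t$ need not be log-concave or continuous. The eigenvalues of $\Sigma$ may be repeated or spread over many scales. If $\rho^2$ is the smallest of them, $\kappa$ is an upper bound on the condition number of $\Sigma$. A smaller $\rho$ affects the bound only through $\log\kappa$. A worse $x_0$ requires a larger $\beta$, at polynomial cost.*

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume A1 and A2, let $0<\varepsilon<1$, and run version (M) or (G) from the pilot cloud (2.2). Suppose that*

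$$T\ \ge\ \Big(\frac{2d\beta\log\log\kappa}{\varepsilon}\Big)^{C}\log\kappa .\tag{4.1}$$

*(a) With probability at least $1-\varepsilon$, we have $K^{-1}\Sigma\preceq\Sigma_T\preceq K\Sigma$, where $K=(2d\beta\log T/\varepsilon)^C$.*

*(b) The laws of the states satisfy*
$$\frac1T\sum_{n=1}^T\|\mathcal L(X_n)-\pi\|_{TV}\le\varepsilon .$$

*(c) For every measurable $h$ with $|h|\le1$,*
$$E\Big|\frac1T\sum_{n=1}^Th(X_n)-\pi(h)\Big|\le\varepsilon .$$

The proof is in Section A.

**Remark 3.** *The proof does not use diminishing adaptation or any continuity of the eigenvectors. It has two main parts. An entropy argument shows that most steps add a definite amount of spread to the sample, determined by the current directions. This is the only place where $\kappa$ enters. A deterministic argument then shows that few such steps can occur before the covariance is learned. This is where it matters that the directions are eigenvectors.*

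**Remark 4.** *We have not optimized $C$, and we do not claim a sharp dependence on $d$, $\beta$ or $\varepsilon$. Part (b) controls the state at a uniformly chosen time, and not at each fixed time. Targets with hard boundaries and the systematic scan are not covered.*

### 4.3 Optimality on the Gaussian needle

Call a sampler *path-driven* if each step is a Gibbs update or a Metropolis update, and the following restriction holds. The type of update, and its direction or proposal, are chosen from the earlier states, the earlier proposals and auxiliary random numbers, by a rule that does not depend on the target. Thus the rule is not shown values or derivatives of $t$. AM, both versions in Section 4.1, and their variants with windows or discounted samples are all path-driven.

For a unit vector $v$, let $\pi_v=N(0,I+(\kappa-1)vv^\top)$. With $x_0=0$ and $\rho=1$, these targets satisfy A1 and A2 with $\beta=1$.

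**Theorem 2.** *Fix $d$, let $v$ be uniform on the unit sphere, and run a path-driven sampler on $\pi_v$ from (2.2) with $x_0=0$ and $\rho=1$. The sampler may depend on $\kappa$. If*

$$T\le\frac{(d-1)\log\kappa}{11\log\log\kappa},$$

*then $\mathbb P(\max_{n\le T}|X_n|\ge\kappa^{1/4})\to0$ as $\kappa\to\infty$. If only Metropolis updates are used, the same holds for $T\le(d-1)(\log\kappa)/4$.*

The proof is in Section C. Since $\pi_v(|x|<\kappa^{1/4})\to0$, conclusions (b) and (c) of Theorem 1 fail at such $T$ for some $v$, for any fixed $\varepsilon<1$ and all large $\kappa$. So the dependence on $\kappa$ in (4.1) is optimal for path-driven samplers, up to a power of $\log\log\kappa$. Chewi et al. (2023) proved a lower bound of order $\log\kappa$ in a different model, with derivative queries and non-Gaussian targets.

## 5 The Posterior of a Cohort Study

Consider $N$ patients with covariates $z_1,\dots,z_N\in\mathbb R^d$, and suppose that $G=\sum_rz_rz_r^\top$ is invertible. Let $\mathcal D$ be the set of patients with an event of interest. The weighted partial likelihood considered by Bai (2009) has the form

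$$L^*(b)=\prod_{j\in\mathcal D}\frac{\exp(b^\top z_j)}{\sum_{r\in R_j}w_{rj}\exp(b^\top z_r)},$$

where $j\in R_j$, $w_{jj}=1$ and $0\le w_{rj}\le1$. Give $b$ the prior $N(0,\Sigma)$ with $\Sigma=\tau G^{-1}$, and put $V(b)=b^\top\Sigma^{-1}b/2-\log L^*(b)$.

Each factor of $L^*$ contributes to $\nabla^2V$ the covariance of a distribution on the covariates, which lies between $0$ and $G$. Also $V\ge0$ and $V(0)\le|\mathcal D|\log N$. Hence A1 and A2 hold with

$$x_0=0,\qquad\rho^2=\tau/\lambda_{\max}(G),\qquad\beta=1+|\mathcal D|(\tau+\log N),$$

and with $\kappa$ the larger of $16$ and the condition number of $G$. Under this prior, collinear or badly scaled covariates affect the bound (4.1) only through the factor $\log\kappa\,(\log\log\kappa)^C$.

## A Proof of Theorem 1

The algorithm commutes with translations and dilations, so we take $x_0=0$ and $\rho=1$. Multiplying $t$ by a constant, we also take $\min V=V(x^*)=0$.

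Write $|x|$ for the Euclidean norm and $\|x\|=(x^\top\Sigma^{-1}x)^{1/2}\le|x|$. Let $(\sigma_j^2,v_j)$ be orthonormal eigenpairs of $\Sigma$. Let $(\lambda_i,u_i)$ be the eigenpairs of $S_n$, so that $\lambda_i=nd_i^{(n)}$. We will often use

$$\operatorname{tr}(\Sigma^{-1}S_n)=\sum_i\lambda_i\|u_i\|^2=\sum_{k=1}^n\|y_k\|^2\le\sum_{k=0}^n\|X_k-x^*\|^2 .\tag{A.1}$$

### A.1 Two deterministic lemmas

For $\nu>0$ put

$$N_n(\nu)=\sum_{k=1}^n\|y_k\|\,\big|(S_n+\nu I)^{-1}y_k\big| .$$

This quantity controls how far the leading eigenvectors lean into the short directions of the target. Indeed, let $w$ lie in the span of the $u_i$ with $\lambda_i\ge\nu$. Then

$$w=\sum_{k}y_k\,\big\langle(S_n+\nu I)^{-1}y_k,\ (S_n+\nu I)S_n^{-1}w\big\rangle$$

and $|(S_n+\nu I)S_n^{-1}w|\le2|w|$. Therefore

$$\|w\|\le2N_n(\nu)\,|w| .\tag{A.2}$$

At a single scale, $\nu N_n(\nu)^2$ can be as large as $\operatorname{tr}(\Sigma^{-1}S_n)$. The next lemma shows that its sum over any number of increasing scales is not much larger.

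**Lemma 1.** *Suppose that $T+\operatorname{tr}(\Sigma^{-1}S_T)\le B$. Let $n_1\le n_2\le\dots\le T$, and let $\nu_{l+1}\ge2\nu_l>0$. Then*

$$\sum_l\nu_l\,N_{n_l}(\nu_l)^2\le2dB(1+\log B).$$

Proof: Put $b_k=1+\|y_k\|^2$, so that $\sum_{k\le T}b_k\le B$. For fixed $n$, let $\alpha_k=b_k+\dots+b_n$. Then

$$\sum_{k\le n}\frac{b_k}{\alpha_k}\le1+\log B,\qquad\sum_{k\le n}\alpha_ky_ky_k^\top=\sum_{k\le n}b_kS_k .$$

The Cauchy–Schwarz inequality with weights $\alpha_k$ gives

$$N_n(\nu)^2\le(1+\log B)\sum_{k\le n}b_k\operatorname{tr}\big(S_k(S_n+\nu I)^{-2}\big).\tag{A.3}$$

Let $F_l=(S_{n_l}+\nu_lI)^{-1}$. Since $S_{n_l}+2\nu_lI\preceq S_{n_{l+1}}+\nu_{l+1}I$, we have

$$\nu_lF_l^2\preceq2\big(F_l-(S_{n_l}+2\nu_lI)^{-1}\big)\preceq2(F_l-F_{l+1}),$$

where $F_{l+1}=0$ after the last index. Fix $k$, and let $l_0$ be the first index with $n_{l_0}\ge k$, if there is one. Telescoping gives

$$\sum_{l\ge l_0}\nu_l\operatorname{tr}(S_kF_l^2)\le2\operatorname{tr}(S_kF_{l_0})\le2d .$$

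Multiply by $b_k$, sum over $k$ and use (A.3). □

For $n\ge n_0$ define

$$m_j(n)=\frac1{v_j^\top S_n^{-1}v_j}=\min_{\langle w,v_j\rangle=1}w^\top S_nw,\qquad R_n(v)=\sum_i\langle u_i,v\rangle^2\Big(\|u_i\|^2+\frac1{\lambda_i}\Big).$$

The nondecreasing sequence $m_j(n)$ measures the spread of the sample along $v_j$. The form $R_n(v)$ measures the cost of producing a displacement $v$ by moves along the current directions.

Given $a,A>0$, call a time $n\in(n_0,T]$ *regular* if

$$m_j(n)-m_j(n-1)\ge\min\{a\sigma_j^2,\ A/R_n(v_j)\}\quad\text{for every }j .\tag{A.4}$$

**Lemma 2.** *Suppose that $T+\operatorname{tr}(\Sigma^{-1}S_T)\le B$, $0<a\le1$, $0<M\le B$ and $A\ge80dB/M$. Then the number of regular times $n$ with $\min_jm_j(n)/\sigma_j^2<M$ is at most*

$$\frac{dM}a+\frac{320\,d^4B^2(1+\log B)}{AM}.$$

Proof: At such a time $n$, let $j=j(n)$ minimize $m_j(n)$ among the indices with $m_j(n)<M\sigma_j^2$. Let $\nu=\nu(n)$ be the integer power of $2$ with

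$$2d\nu\le m_j(n)<4d\nu .$$

The set of eligible indices shrinks with $n$ and each $m_k$ is nondecreasing. So $\nu(n)$ is nondecreasing.

Every $k$ satisfies $m_k(n)\ge\min\{M\sigma_k^2,2d\nu\}$. Hence, for all $w$,

$$w^\top S_n^{-1}w\le d\sum_k\frac{\langle w,v_k\rangle^2}{m_k(n)}\le\frac dM\|w\|^2+\frac{|w|^2}{2\nu}.$$

If $w$ lies in the span of the $u_i$ with $\lambda_i<\nu$, then $|w|^2/\nu\le w^\top S_n^{-1}w$. For such $w$ we get

$$w^\top S_n^{-1}w\le(2d/M)\|w\|^2 .\tag{A.5}$$

Split $v_j=v^++v^-$ along the eigenvectors with $\lambda_i\ge\nu$ and with $\lambda_i<\nu$. Write $N=N_n(\nu)$. By (A.2), $\|u_i\|\le2N$ when $\lambda_i\ge\nu$, and $\|v^-\|\le\sigma_j^{-1}+2N$. By (A.1), $\|u_i\|^2\le B/\lambda_i$ for every $i$. With (A.5), this gives

$$R_n(v_j)\le\frac1{m_j(n)}+4N^2+B\,(v^-)^\top S_n^{-1}v^-\le\frac1{m_j(n)}+\frac{20dB}M\big(\sigma_j^{-2}+N^2\big).\tag{A.6}$$

Let $\Delta=m_j(n)-m_j(n-1)$. Because $m_j(n)<M\sigma_j^2$, the case $\Delta\ge a\sigma_j^2$ occurs at most $M/a$ times for each $j$. These times give the first term of the bound.

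At the remaining times, (A.4) gives $A/R_n(v_j)\le\Delta\le\min\{\sigma_j^2,m_j(n)\}$. By the lower bound on $A$, each of $1/m_j(n)$ and $20dB/(M\sigma_j^2)$ is then at most $R_n(v_j)/4$. So (A.6) gives $R_n(v_j)\le40dBN^2/M$, and

$$\Delta\ge\frac{AM}{40dBN^2}.$$

Group the remaining times by the value of $\nu$, and let $N_\nu$ be the largest value of $N$ in a group. Within a group, the increments belonging to one index $j$ sum to less than $4d\nu$. The group therefore has at most $160d^3B\,\nu N_\nu^2/(AM)$ members. Apply Lemma 1 to the times at which the maxima $N_\nu$ are attained. □

### A.2 Stability

Put $L=\log T$ and $\Theta=2d\beta L/\varepsilon$. Below, $c$ and $C$ are positive absolute constants that may change from line to line. We assume

$$T\ge\Theta^{C_0}\log\kappa ,\tag{A.7}$$

where the absolute constant $C_0$ is chosen last. None of the constants $c,C$ below depends on $C_0$, so each factor $\Theta^C$ may be assumed to be at most $T$. Since $T/(\log T)^{C_0}$ is eventually increasing, (4.1) with a large enough exponent implies (A.7).

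Condition A1 gives

$$\|x-x^*\|^2\le2V(x),\qquad\nabla V^\top\Sigma\,\nabla V\le2\beta V,\qquad V(x)\le2V(0)+\beta\|x\|^2 .\tag{A.8}$$

In particular, $EV(X_n)\le3\beta d$ for $n\le n_0$.

Let $q_i$ be the density of the increment $s$ in update (M). Call $\delta>0$ *accessible* for $u_i$ if $T^{-10}\le n\delta^2/\lambda_i\le T^{10}$. In that case the proposal variance lies in $[\delta^2,e\delta^2]$ with probability at least $c/L^2$, by the form of the Cauchy density. Hence

$$q_i(s)\ge\frac c{\delta L^2}\qquad\text{for }|s|\le\delta .\tag{A.9}$$

**Lemma 3.** *There is a number $1\le W_0\le\Theta^C$ such that $\sum_{n=0}^TV(X_n)\le W_0T$ with probability at least $1-\varepsilon$.*

Proof: Let $\mathcal F_n$ be the history at time $n$. Let $D_n^+$ and $D_n^-$ be the positive and negative parts of $V(X_{n+1})-V(X_n)$. For $n\ge n_0$ we have $E[D_n^+\mid\mathcal F_n]\le\beta^2$. For (M), this holds because an increase $\Delta$ is accepted with probability at most $\beta^2e^{-\Delta}$.

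For (G), let $U$ be the restriction of $V$ to the line, with minimizer $s^*$. Convexity gives $U(s)-U(s^*)\le U'(s)(s-s^*)$. By integration by parts, the right side has mean $1$ under the density proportional to $e^{-U}$. So $U-U(s^*)$ has mean at most $\beta^2$ under the conditional law of $\pi$.

Let $\Omega_n=\{\max_{k\le n}V(X_k)\le T^2\}$. Markov's inequality and $V\ge0$ now give

$$\mathbb P(\Omega_T^c)\le\varepsilon/2,\qquad\sum_{n=n_0}^{n'}ED_n^-\le3\beta d+\beta^2n'.\tag{A.10}$$

Let $\gamma_i=\langle\nabla V(X_n),u_i\rangle/\|u_i\|$. On $\Omega_n$, (A.1) and (A.8) give $\lambda_i\|u_i\|^2\le4T^3$ and $\gamma_i^2\le\nabla V^\top\Sigma\nabla V\le T^3$. Define

$$\Gamma_n=\mathbf 1_{\Omega_n}\sum_{i:\ \lambda_i\|u_i\|^2\ge T^{-3}}\gamma_i^2 .$$

We claim that $\Gamma_n\le\Theta^C(1+E[D_n^-\mid\mathcal F_n])$. Suppose that an index $i$ in this sum is chosen in Step 2.

- In version (G), the minimum of $V$ on the line is at most $V(X_n)-\gamma_i^2/(2\beta)$. So the expected decrease is at least $\gamma_i^2/(2\beta)-\beta^2$.
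- In version (M), we may assume $|\gamma_i|\ge1$. Then $\delta=|\gamma_i|/(\beta\|u_i\|)$ is accessible. A downhill proposal with length in $[\delta/2,\delta]$ has probability at least $c/L^2$. It lowers $V$ by at least $3\gamma_i^2/(8\beta)$, and it is accepted with probability at least $\beta^{-2}$.

This proves the claim. With (A.10) and summation by parts, it yields

$$E\sum_{n=n_0}^T\frac{\Gamma_n+1}n\le\Theta^C.\tag{A.11}$$

Let $\tilde S_n=S_n+T^{-3}\Sigma$ and $\ell_n=y_n^\top\tilde S_n^{-1}y_n$. We use the determinant argument of Lai and Wei (1982). Since $\det\tilde S_{n-1}=(1-\ell_n)\det\tilde S_n$, on $\Omega_T$ we have

$$\sum_{n\le T}\ell_n\le\log\frac{\det\tilde S_T}{\det\tilde S_0}\le d\log(1+4T^6).\tag{A.12}$$

Put $\Phi_n=1+(n+1)^{-1}\sum_{k\le n}V(X_k)$. By (A.1) and (A.8), $\lambda_i\|u_i\|^2\le2(n+1)\Phi_n$. So on $\Omega_T$, for $n_0<n\le T$,

$$\nabla V(X_n)^\top\tilde S_n\nabla V(X_n)\le2(n+1)\Phi_n\Gamma_n+d+1\le4n\Phi_n(\Gamma_n+1).$$

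Convexity and the Cauchy–Schwarz inequality give

$$n(\Phi_n-\Phi_{n-1})\le V(X_n)-V(\bar X_n)\le|\langle\nabla V(X_n),y_n\rangle|\le2\sqrt{n\Phi_n(\Gamma_n+1)\ell_n}.$$

Hence $\sqrt{\Phi_n}-\sqrt{\Phi_{n-1}}\le2\sqrt{(\Gamma_n+1)\ell_n/n}$. Sum over $n$, apply Cauchy–Schwarz again, and use (A.11) and (A.12). The result is $E[\Phi_T\mathbf 1_{\Omega_T}]\le\Theta^C$. Markov's inequality finishes the proof. □

We now fix the remaining parameters, in this order:

$$W=\frac{W_0}\varepsilon,\qquad B=3W_0T,\qquad r=\frac1{10\sqrt{\beta W}},\qquad J=\Big\lceil\frac{6d\beta^2}\varepsilon\Big\rceil,$$

$$a=\frac{r^2}{4J^2},\qquad M=\frac{\varepsilon aT}d,\qquad A=\frac{320d^4B^2(1+\log B)}{\varepsilon TM}.$$

Each of $W$, $B/T$, $1/r$, $J$, $1/a$, $T/M$ and $A$ is at most $\Theta^C$. On the event of Lemma 3, the hypotheses of Lemma 2 hold, and its bound equals $2\varepsilon T$.

### A.3 The entropy bound

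Fix $h$ as in part (c), and put $\bar h=h-\pi(h)$. Let $\upsilon$ be uniform on $[0,1]$ and independent of the chain. Define

$$H_n=\upsilon+\sum_{k=1}^n\bar h(X_k),\qquad Z_n=\Big(\sum_{k=0}^nX_k,\ \sum_{k=0}^nX_kX_k^\top,\ H_n\Big).$$

We identify a symmetric matrix with its upper triangular entries. For each $n$, the value $Z_n=z$ determines $\bar X_n$, $S_n$ and the next kernel $P=d^{-1}\sum_iP_i$, where $P_i$ is the update along $u_i$. Put

$$\mathcal E_i(g)=\frac12\iint\big(g(x+su_i)-g(x)\big)^2\min\{t(x),t(x+su_i)\}\,q_i(s)\,ds\,dx,\qquad\mathcal E_{n,z}=\frac1d\sum_i\mathcal E_i .$$

Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(t\,dx)$.

In version (M), $\mathcal E_i(g)=\langle g,(I-P_i)g\rangle_t$. The operator $P_i$ is positive semidefinite, because $q_i$ is a mixture of centred Gaussians and $\min\{t(x),t(x')\}=\int_0^\infty\mathbf 1_{t(x)>\tau}\mathbf 1_{t(x')>\tau}\,d\tau$.

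In version (G), $P_i$ is the orthogonal projection onto the functions that are constant along $u_i$. The Metropolis kernel fixes these functions and is positive semidefinite, so it dominates the projection. Thus, in both versions,

$$\|g\|_t^2-\|Pg\|_t^2\ge\langle g,(I-P)g\rangle_t\ge\mathcal E_{n,z}(g).\tag{A.13}$$

The next lemma bounds a time sum of Dirichlet forms by a change in entropy, in the manner of Guo et al. (1988). Its one-step inequality is that of Miclo (1997).

**Lemma 4.** *For $n\ge n_0$, the pair $(X_n,Z_n)$ has a density $f_n$ with respect to $t(x)\,dx\,dz$. The numbers $\eta_n=\int\mathcal E_{n,z}\big(\sqrt{f_n(\cdot,z)}\big)\,dz$ satisfy*

$$\sum_{n=n_0}^T\eta_n\le\Theta^C\log\kappa .$$

Proof: The sum of $X_0,\dots,X_{d+1}$ is $N(0,(d+2)I)$. It is independent of $S_{d+1}$, which is Wishart with $d+1$ degrees of freedom. Both have Lebesgue densities at most $1$, as do $\upsilon$ and $X_{n_0}$. The pair $(X_{n_0},Z_{n_0})$ is obtained from these by shears and a conditional translation of $\upsilon$. So it has a Lebesgue density at most $1$.

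By reversibility, $(X_{n+1},Z_n)$ has density $Pf_n$, where $P$ acts on $x$ for each fixed $z$. The map $(x,z)\mapsto(x,z+(x,xx^\top,\bar h(x)))$ preserves $t(x)\,dx\,dz$, and it takes $(X_{n+1},Z_n)$ to $(X_{n+1},Z_{n+1})$. Hence every $f_n$ exists.

Let $\mathcal H_n=E\log f_n(X_n,Z_n)$. The initial density bound gives

$$\mathcal H_{n_0}\le-E\log t(X_{n_0})\le\log\beta+3\beta d .$$

We also have $EV(X_n)\le3\beta d+\beta^2n$ and $|x|^2\le\kappa\|x\|^2$. So for $n\le T+1$, each of the at most $Cd^2$ coordinates of $(X_n,Z_n)$ has first absolute moment at most $\kappa T^C$. A real variable with first absolute moment $m$ has differential entropy at most $\log(2em)$. Subadditivity of entropy and $t\le\beta$ give

$$\mathcal H_n\ge-Cd^2\log(\kappa T)-\log\beta .$$

All these entropies are finite, since the integral of $(f_n\log f_n)^+$ is nonincreasing by Jensen's inequality.

Fix $z$, and write $f=f_n(\cdot,z)$ and $g=\sqrt f$. The measure $\mathsf m(dx,dx')=t(x)\,dx\,P(x,dx')$ is symmetric. The measures $f(x)\mathsf m$ and $Pf(x')\mathsf m$ have equal mass. Relative entropy dominates squared Hellinger distance, so

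$$\int(f\log f-Pf\log Pf)\,t\,dx=\int f(x)\log\frac{f(x)}{Pf(x')}\,d\mathsf m\ \ge\int\Big(g(x)-\sqrt{Pf(x')}\Big)^2d\mathsf m .$$

Among functions of $x'$, the best approximation to $g(x)$ in $L^2(\mathsf m)$ is $Pg(x')$. So the last integral is at least $\|g\|_t^2-\|Pg\|_t^2$. Using (A.13) and integrating over $z$ gives $\mathcal H_n-\mathcal H_{n+1}\ge\eta_n$. Now sum over $n$. □

### A.4 Most times are regular

**Lemma 5.** *For $n_0<n\le T$,*

$$\mathbb P\big(n\text{ is not regular},\ V(X_n)\le W,\ \operatorname{tr}(\Sigma^{-1}S_n)\le B\big)\le\varepsilon+\Theta^C\eta_n .$$

Proof: Fix a value $z$ of $Z_n$ with $\operatorname{tr}(\Sigma^{-1}S_n)\le B$. Let $g=\sqrt{f_n(\cdot,z)}$ and $\mathcal G=\{V\le W\}$. By (A.8) and the choice of $r$, we have $|V(x')-V(x)|\le1/2$ whenever $x\in\mathcal G$ and $\|x'-x\|\le3r$. So $t$ varies by a factor of at most $3\beta^2$ on each such ball.

*Translation along one eigenvector.* Put $\delta_i=(r/d)(\|u_i\|^2+1/\lambda_i)^{-1/2}$. This scale is accessible, because $\lambda_i\|u_i\|^2\le B$. It also satisfies $\delta_i\|u_i\|\le r/d$. We claim that, for $\|o\|\le2r$ and $|s|\le\delta_i$,

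$$\int_{\mathcal G}\big(g(x+o+su_i)-g(x+o)\big)^2t(x)\,dx\le C\beta^2L^2\,\mathcal E_i(g).\tag{A.14}$$

To see this, take an interval of length $\delta_i$ that contains $0$ and $s$. Insert the intermediate value $g(x+o+s'u_i)$, and average over $s'$ in this interval. All three points lie within $3r$ of $x$. So the left side of (A.14) is at most

$$\frac{12\beta^2}{\delta_i}\int_{|s'|\le\delta_i}\int\big(g(x+s'u_i)-g(x)\big)^2\min\{t(x),t(x+s'u_i)\}\,dx\,ds' .$$

Now (A.9) gives the claim.

*Translation by any short vector.* Let $0<\|b\|\le r$ and $Q=\lceil d\sqrt{R_n(b)}/r\rceil$. Travel from $x$ to $x+b$ in $Q$ rounds, each made of the $d$ steps $\langle b,u_i\rangle u_i/Q$. The step along $u_i$ has Euclidean length at most $\delta_i$. Every intermediate displacement $o$ satisfies $\|o\|\le2r$. Cauchy–Schwarz and (A.14) give

$$\int_{\mathcal G}\big(g(x+b)-g(x)\big)^2t(x)\,dx\le C\beta^2L^2d^2Q^2\,\mathcal E_{n,z}(g)\le\Theta^C\big(1+R_n(b)\big)\mathcal E_{n,z}(g).\tag{A.15}$$

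*Slabs have small mass.* Fix $j$, and put

$$w=m_j(n)S_n^{-1}v_j,\qquad\omega^2=\min\{a\sigma_j^2,\ A/R_n(v_j)\}.$$

Both are functions of $z$, and $\langle w,v_j\rangle=1$. By (2.1),

$$m_j(n)=w^\top S_{n-1}w+\langle w,y_n\rangle^2\ge m_j(n-1)+\langle w,X_n-\bar X_n\rangle^2 .$$

So (A.4) can fail for $j$ only if $X_n$ lies in the slab $\mathcal S=\{x:|\langle w,x-\bar X_n\rangle|<\omega\}$.

The translates of $\mathcal S$ by $2l\omega v_j$, for $l=1,\dots,J$, are disjoint. For one of these vectors $b$ we therefore have $\int_{\mathcal S+b}g^2t\,dx\le\|g\|_t^2/J$. This vector satisfies $\|b\|\le2J\sqrt a=r$ and $R_n(b)\le4J^2A$. Using $g(x)^2\le2g(x+b)^2+2(g(x+b)-g(x))^2$ and (A.15), we obtain

$$\int_{\mathcal S\cap\mathcal G}g^2t\,dx\le\frac{6\beta^2}J\|g\|_t^2+\Theta^C\mathcal E_{n,z}(g).$$

Sum over $j$ and integrate over $z$. □

### A.5 Conclusion

Proof of Theorem 1: Call a time $n$ *rounded* if $\operatorname{tr}(\Sigma^{-1}S_n)\le B$ and $m_j(n)\ge M\sigma_j^2$ for all $j$. This is a property of $Z_n$. At a rounded time, $\operatorname{tr}(\Sigma S_n^{-1})\le d/M$, and so

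$$(M/d)\,\Sigma\preceq S_n\preceq B\,\Sigma .\tag{A.16}$$

Let $\Omega^*$ be the event of Lemma 3. On $\Omega^*$, each time in $(n_0,T]$ that is not rounded is of one of three kinds.

- It has $V(X_n)>W$. There are at most $\varepsilon T$ such times.
- It is regular. By Lemma 2, there are at most $2\varepsilon T$ such times.
- It is not regular and has $V(X_n)\le W$. By Lemmas 4 and 5 and (A.7), the expected number of such times is at most $\varepsilon T+\Theta^C\log\kappa\le2\varepsilon T$.

Since $\mathbb P(\Omega^*)\ge1-\varepsilon$, we conclude that

$$\sum_{n_0<n\le T}\mathbb P(n\text{ is not rounded})\le6\varepsilon T.\tag{A.17}$$

If $m_j(T)<M\sigma_j^2$ for some $j$, then no time up to $T$ is rounded. By (A.17), this has probability at most $12\varepsilon$. So (A.16) holds at time $T$ with probability at least $1-13\varepsilon$. This proves (a) with $13\varepsilon$ in place of $\varepsilon$.

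Next fix a rounded value $z$ of $Z_n$, and use the coordinates $\langle u_i,x\rangle/\sqrt{\lambda_i}$. In these coordinates, (A.16) shows that the Hessian of $V$ lies between $(M/d)I$ and $\beta BI$. The ratio of these bounds is at most $\Theta^C$. The scale $\delta=(\lambda_i/(\beta B))^{1/2}$ is accessible. So with probability at least $c/L^2$, the Gaussian component of $q_i$ has variance between $1/(\beta B)$ and $e/(\beta B)$ in these coordinates.

Apply F2 on each line, and then F1, to the density proportional to $e^{-V}$. Replacing $e^{-V}$ by $t$ costs a factor of at most $\beta^2$. We obtain

$$\|g-\pi(g)\|_t^2\le\Theta^C\mathcal E_{n,z}(g)\qquad\text{for all }g\in L^2(\pi).\tag{A.18}$$

For $f=g^2$ we have

$$\int|f-\pi(f)|\,t\,dx\le2\int|g^2-\pi(g)^2|\,t\,dx\le4\|g\|_t\,\|g-\pi(g)\|_t .$$

Take $f=f_n(\cdot,z)$ and integrate over the rounded $z$. By (A.18) and Cauchy–Schwarz,

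$$e_n:=\|\mathcal L(X_n,Z_n)-\pi\otimes\mathcal L(Z_n)\|_{TV}\le\mathbb P(n\text{ is not rounded})+\Theta^C\sqrt{\eta_n}.$$

Now (A.17), Lemma 4 and (A.7) give

$$\sum_{n_0<n\le T}e_n\le6\varepsilon T+\Theta^C\sqrt{T\log\kappa}\le7\varepsilon T .$$

Since $n_0\le\varepsilon T$, this proves (b) with $8\varepsilon$.

Finally, $|H_n|-|H_{n-1}|\le\operatorname{sgn}(H_n)\bar h(X_n)$. The right side is a function of $(X_n,Z_n)$ that is bounded by $2$. It has mean zero under $\pi\otimes\mathcal L(Z_n)$. Hence

$$E|H_T|\le1+2n_0+4\sum_{n_0<n\le T}e_n\le29\varepsilon T,$$

which proves (c) with $30\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/30$ completes the proof. □

## B Proof of Proposition 1

Let $T=\lfloor(\log\kappa)^p\rfloor$. Define

$$Q_n=T+\sum_{k\le n}\xi_k^2,\qquad s_n=\frac{|\xi_{n+1}-\xi_n|}{\sqrt{Q_n}},\qquad\Xi=\sum_{n_0\le n<T}\min\{s_n,1\}.$$

Note that $(S_n)_{11}\le Q_n$.

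**Lemma 6.** *For any real sequence $(\xi_n)$,*

$$\log(Q_T/Q_{n_0})\le CT^{1/3}(1+\Xi)^{2/3}+C\,\Xi\log(2+\max_ns_n).$$

Proof: Let $p_n=|\xi_n|/\sqrt{Q_n}<1$. Then

$$p_{n+1}+\tfrac12p_{n+1}^3\le\frac{p_{n+1}}{\sqrt{1-p_{n+1}^2}}=\frac{|\xi_{n+1}|}{\sqrt{Q_n}}\le p_n+s_n .$$

Hence $\frac12p_{n+1}^3\le p_n-p_{n+1}+\min\{s_n,2\}$, the case $s_n>2$ being trivial. Summing gives $\sum p_n^3\le C(1+\Xi)$. By Hölder's inequality, $\sum p_n^2\le CT^{1/3}(1+\Xi)^{2/3}$. It remains to sum the inequality

$$\log(Q_{n+1}/Q_n)\le\log\big(1+(p_n+s_n)^2\big)\le2p_n^2+\log(1+2s_n^2).\qquad□$$

Proof of Proposition 1: All bounds below hold with probability tending to one, and constants may depend on $d$. In both cases $\log Q_{n_0}=O(\log T)$.

(i) The first coordinate of the proposed increment is a conditionally centred Gaussian with variance at most $C(1+(\Sigma_n)_{11})\le CQ_n/n$. For ADMG this uses the bound on $\theta^{(n)}$ and the inequality $d_i^{(n)}(u_i)_1^2\le(\Sigma_n)_{11}$. So $s_n\le C(\log T)/\sqrt n$ for all $n<T$, and $\Xi\le T^{1/2+o(1)}$. Lemma 6 gives

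$$\log Q_T\le T^{2/3+o(1)}=o(\log\kappa).$$

(ii) Write $X_n=(\xi_n,Y_n)$, and let $J_n=\sum_{k<n}|Y_{k+1}-Y_k|^2$. As in the proof of Lemma 3, the positive part of each increment of $\xi_n^2/(2\kappa)+|Y_n|^2/2$ has conditional mean at most $1$. Hence $\max_{n\le T}|Y_n|\le T$, and $\log(J_T/J_{n_0})=O(\log T)$.

Scale the direction so that it is $(\zeta,\zeta')\sim N(0,S_n)$, with $\zeta\in\mathbb R$. The covariance of $\zeta'$ has trace $\sum_{k\le n}|Y_k-\bar Y_n|^2\ge J_n/4$. So there are standard normal variables $G_n$ and $G_n'$, possibly dependent, with

$$|\zeta|\le\sqrt{Q_n}\,|G_n|,\qquad|\zeta'|\ge\sqrt{J_n/(4d)}\,|G_n'| .$$

The move is parallel to $(\zeta,\zeta')$. Whatever its length,

$$s_n\le2\sqrt d\,\chi_n\frac{|G_n|}{|G_n'|},\qquad\text{where }\chi_n^2=\frac{J_{n+1}}{J_n}-1 .$$

We have $\max|G_n|\le\log T$ and $\min|G_n'|\ge T^{-2}$, so $\max s_n\le T^C$.

Since $\sum\log(1+\chi_n^2)=O(\log T)$, only $O(T^{2/3}\log T)$ times have $\chi_n>T^{-1/3}$. The other times contribute to $\Xi$ at most

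$$\sum_{n<T}\min\{1,\ CT^{-1/3}(\log T)/|G_n'|\},$$

whose expectation is $O(T^{2/3}\log^2T)$. Thus $\Xi\le T^{2/3+o(1)}$, and Lemma 6 gives

$$\log Q_T\le T^{7/9+o(1)}=o(\log\kappa).$$

In both cases $\max_{n\le T}\xi_n^2\le Q_T=\kappa^{o(1)}$. □

## C Proof of Theorem 2

Let $\ell=\log\kappa$ and $\|x\|_v^2=x^\top(I+(\kappa-1)vv^\top)^{-1}x$. Write $\mathbb P_v$ for the law of the history up to time $T$, including the auxiliary random numbers and the accept or reject decisions. Define

$$F=\Big\{\max_{n\le T}|X_n|\ge\kappa^{1/4}\Big\},\qquad\mathcal B_v=\Big\{\max_{n\le T}\|X_n\|_v\le\ell\Big\}.$$

After the pilot, the positive part of each increment of $\|X_n\|_v^2/2$ has conditional mean at most $1$. Since $T=O(\ell)$, we get $\mathbb P_v(\mathcal B_v^c)\to0$ uniformly in $v$.

Define a reference law $\mathbb Q$, which does not depend on $v$, by running the same rule with two changes. Each Metropolis proposal is accepted on the toss of a fair coin. Each Gibbs step $s$ along a unit vector $u$ is drawn from the density

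$$\frac1{2\ell(1+|s|)},\qquad|s|\le\kappa-1 .$$

Under $\mathbb P_v$, a Gibbs step has density at most $\|u\|_v/\sqrt{2\pi}$, and $\kappa^{-1/2}\le\|u\|_v\le1$. On $\mathcal B_v$ we have $|s|\,\|u\|_v\le2\ell$. So for large $\kappa$ the step lies in the support of the reference density, and its likelihood ratio is at most

$$2\ell(1+2\ell)/\sqrt{2\pi}\le3\ell^2 .$$

A Metropolis decision has likelihood ratio at most $2$. Hence $\mathbb P_v\le\Lambda^T\mathbb Q$ on $\mathcal B_v$. Here $\Lambda=3\ell^2$ in general, and $\Lambda=2$ when only Metropolis updates are used.

Fix a history in $F$, and let $x$ be its first state with $|x|\ge\kappa^{1/4}$. If the history lies in $\mathcal B_v$, then $x$ is within distance $\ell$ of the line $\mathbb Rv$. The unit vectors $v$ with this property have uniform measure at most $C_d(\ell\kappa^{-1/4})^{d-1}$. By Fubini's theorem,

$$\int\mathbb P_v(F\cap\mathcal B_v)\,dv\le C_d\,\Lambda^T(\ell\kappa^{-1/4})^{d-1}.$$

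In both cases of the theorem, $T\log\Lambda\le(d-1)\ell/5$ for large $\kappa$. So the right side tends to zero. □
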